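# Linear Regions on a Data Manifold: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep ReLU network cuts its input space into regions on which it is affine, and data concentrated on a manifold meets only some of the boundaries between them. Tiwari and Konidaris (2022) gave a formula for the expected volume of these boundaries on the manifold, in every codimension. From it they derived bounds on the density of the boundaries and on their distance from a data point. We give short proofs of all three results, with the co-area formula as the only geometric tool. The proofs use no transversality theory, tubular neighbourhoods or curvature expansions. The distance bound becomes stronger: it holds at every point of every manifold, with the universal constant $1/4$. Explicit examples show how the original statements must be read.

## 1 Introduction

The linear regions of a deep neural network (DNN) are a standard measure of its expressivity. Their number can grow exponentially with depth (Montúfar et al., 2014; Telgarsky, 2015). At a typical random initialization, however, the density of their boundaries grows only linearly with the number of neurons (Hanin and Rolnick, 2019).

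Real data is often modelled as lying on a manifold of small dimension (Fefferman et al., 2016). Tiwari and Konidaris (2022), cited below as TK, carry the average-case theory over to this setting. Their central theorem expresses the expected volume of the codimension-$k$ boundary on the manifold as an integral. Its proof imports two structural propositions from Hanin and Rolnick, shows that the boundary meets the manifold transversally, and applies the co-area formula. A density bound follows. Their distance bound then combines the density bounds in all codimensions with a curvature-dependent estimate for the volume of tubes.

We shorten this route in three places. First, near a boundary point, the inputs with the same active neurons form an orthant, and the structure of the boundary can be read from its faces. Second, a neuron at its threshold outputs zero, so it can be muted. This splits the boundary into disjoint pieces of level sets, to which the co-area formula applies without transversality. Third, the distance bound follows from a union bound at a single point, independently of the other two theorems.

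We assume no earlier result about neural networks. The original statements leave some conventions and constants implicit. We specify them in Section 3, and Section 4 shows why these specifications are needed.

## 2 Preliminaries and Background

We fix notation for the manifold and then for the network. The assumptions are listed in Appendix A, and earlier work is discussed in Appendix C.

### 2.1 Data Manifold and Definitions

The input space is $\mathbb R^n$. The data manifold $M$ is a smooth $m$-dimensional submanifold of $\mathbb R^n$, or a $\sigma$-compact subset of one, so it may have a boundary. We write $P_x$ for the orthogonal projection onto the tangent space $T_xM$ and $\mathrm{vol}_j$ for $j$-dimensional Hausdorff measure. The geodesic distance is $\mathrm{distance}_M$, and it is never smaller than the Euclidean distance. The distance to the empty set is infinite.

### 2.2 Linear Regions of Deep ReLU Networks

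Let $F:\mathbb R^n\to\mathbb R$ be a fully connected network with $N$ hidden neurons, activation $\sigma(t)=\max(t,0)$ and a linear output layer. A neuron $z$ has incoming weights $w_z$, bias $b_z$ and pre-activation $z(x)$. It outputs $\sigma(h_z(x))$, where $h_z=z-b_z$. The sets of *active* and *tight* neurons at $x$ are
$$A(x)=\{z: h_z(x)\ge 0\},\qquad T(x)=\{z:h_z(x)=0\}.$$
A neuron is *good* at $x$ if some path from it to the output consists of active neurons.

The boundary $\mathcal B_F$ is the set where $\nabla F$ fails to be continuous. Equivalently, it is the closed set of points near which $F$ is not affine. Its pieces are defined recursively. Starting from $R_1=\mathcal B_F$, let $\mathcal B_{F,k}$ be the set of points of $R_k$ near which $R_k$ coincides with an affine subspace of codimension $k$, and put $R_{k+1}=R_k\setminus\mathcal B_{F,k}$.

For a set $A$ of neurons, let $\ell^A_z$ be the affine function obtained from $h_z$ by replacing $\sigma$ with the identity at neurons in $A$ and with zero elsewhere. Then
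$$A(y)=A\iff \{z:\ell_z^A(y)\ge0\}=A,\quad\text{and in that case } h_z(y)=\ell^A_z(y)\text{ for all }z. \tag{1}$$
Indeed, $h_z=\ell_z^A$ in the first layer. If their values at $y$ agree in one layer, either condition says that $\sigma$ acts on that layer as its replacement does, so they agree in the next.

We set $\nabla z(x)=\nabla\ell_z^{A(x)}$, which is the ordinary gradient when no neuron is tight. Neither $z(x)$ nor $\nabla z(x)$ depends on $b_z$.

## 3 Linear Regions on the Data Manifold

We number the theorems as in TK. All of them hold under Assumptions A1–A3. For a set $S$ of neurons, let $b_S=(b_z)_{z\in S}$, and let $\rho_S$ be the conditional density of $b_S$ given all the other parameters.

**Definition 3.1.** *The muted network $F^S$ is obtained from $F$ by setting the outputs of the neurons in $S$ to zero. Denote its pre-activations by $z^S$, and put*
$$H_S(x)=\big(z^S(x)\big)_{z\in S},\qquad J_S(x)=\sqrt{\det\mathrm{Gram}\big(P_x\nabla z^S(x):z\in S\big)}.$$

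None of these objects depends on $b_S$. Muting has no effect on a neuron whose output is already zero. The same induction over layers as for (1) therefore gives
$$h_z(x)\le0\text{ for all }z\in S\iff H_S(x)\le b_S,\quad\text{and in that case }z^S(x)=z(x)\text{ for all }z. \tag{2}$$
In particular, $S\subseteq T(x)$ if and only if $H_S(x)=b_S$. Let $G_S$ be the set of $x$ at which every neuron of $S$ is good once $b_S$ is reset to $H_S(x)$. This set does not depend on $b_S$ either.

**Theorem 3.2.** *For $k=1,\dots,m$,*
$$\mathbb E\big[\mathrm{vol}_{m-k}(\mathcal B_{F,k}\cap M)\big]=\sum_{|S|=k}\int_M\mathbb E[Y_S(x)]\,d\mathrm{vol}_m(x),$$
*where $Y_S(x)=J_S(x)\,\rho_S(H_S(x))\,\mathbf 1_{G_S}(x)$.*

The proof is in Appendix E. The integrand is that of TK, evaluated where their co-area step evaluates it, namely at the biases that make $S$ tight at $x$. At these biases, (2) gives $H_S(x)=(z(x))_{z\in S}$.

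The Jacobians also agree. Sort the paths from the input to $z$ by the first neuron of $S$ that they meet. This shows that $\nabla z(x)-\nabla z^S(x)$ is a linear combination of the vectors $\nabla u^S(x)$, for $u\in S$ in earlier layers. Such row operations preserve the Gram determinant, which equals TK's Jacobian (Appendix B).

To state the density bound, fix $k$ and let $C_{\rm bias}$ satisfy $\rho_S\le C_{\rm bias}^k$ whenever $|S|=k$. Define
$$C_{\rm grad}=\sup_{x\in M}\max_z\big(\mathbb E\|\nabla z(x)\|^k\big)^{1/k},\qquad C^*_{\rm grad}=\sup_{x\in M}\max_{|S|=k,\ z\in S}\big(\mathbb E\|\nabla z^S(x)\|^k\big)^{1/k}.$$
The two constants coincide for $k=1$. Call the initialization *symmetric* if, for each $z$, its law is unchanged by $(w_z,b_z)\mapsto(-w_z,-b_z)$.

**Theorem 3.3.** *If $0<\mathrm{vol}_m(M)<\infty$ and $1\le k\le m$, then*
$$\frac{\mathbb E[\mathrm{vol}_{m-k}(\mathcal B_{F,k}\cap M)]}{\mathrm{vol}_m(M)}\le\binom Nk\big(C^*_{\rm grad}C_{\rm bias}\big)^k .$$
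*For a symmetric initialization, the left side is also at most $\binom Nk(2C_{\rm grad}C_{\rm bias})^k$.*

The proof is in Appendix F. TK state their bound with a constant that depends on gradient norms and on the architecture, and the first inequality provides one under their general assumptions. In their proof they take the constant from $2k$-th gradient moments of the unmuted network, using Hanin and Nica (2018), whose initializations are symmetric. The second inequality covers that choice, because the $L^k$ norm is at most the $L^{2k}$ norm. Without symmetry, that choice makes the bound false (Section 4.2). TK's further factor $C_M$ is the operator norm of $P_x$, which equals $1$.

**Theorem 3.4.** *Take $C_{\rm grad}$ and $C_{\rm bias}$ with $k=1$. For every $x\in M$, and hence for any random $x\in M$ independent of $F$,*
$$\mathbb E\big[\mathrm{distance}_M(x,\mathcal B_F\cap M)\big]\ge\frac1{4\,C_{\rm grad}C_{\rm bias}N}.$$

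The proof is in Appendix G. Thus TK's curvature-dependent constant $C_{M,\kappa}$ can be taken to be $1/4$, and their assumptions on diameter and volume growth can be dropped.

### 3.1 Intuition For Theoretical Results

Where several neurons are tight, the zero set of a later neuron bends as it crosses that of an earlier one. We avoid the bends by looking only on the side where all the tight neurons stay active. There the network is affine, and the functions $h_z$ of the tight neurons serve as coordinates. This one orthant shows that a boundary point lies in $\mathcal B_{F,k}$ exactly when $k$ neurons are tight.

The co-area formula averages over the level sets of a fixed map. The map $(z(x))_{z\in S}$ is not fixed as $b_S$ varies, because a later neuron depends on the bias of an earlier one. TK's proof passes over this point. The muted map $H_S$ is fixed, and its level set at $b_S$ is the set we need.

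Finally, the polytope on which the active set equals $A(x)$ is determined by the values and gradients of the neurons at $x$. A face of it can be close to $x$ only if some bias falls in a short interval. The manifold plays no part in this, which is why curvature disappears.

## 4 Examples

These examples concern the form of the statements. They are not used in the proofs.

### 4.1 Linear Regions on a 1D Curve

Let $F(x)=w_3\sigma(w_2\sigma(w_1x-b_1)-b_2)$ and $M=[0,2]$. Take independent parameters, with weights uniform on $[1,2]$ and biases uniform on $[0,1]$. Then $F$ has exactly one kink, which lies in $M$. The two terms in Theorem 3.2 are $0$ and $1$.

Suppose goodness were instead tested without resetting the bias. After substituting $t=z(x)$, the terms would be
$$\int_0^1\mathbb P\big(w_2(t-b_1)\ge b_2\big)\,dt<\tfrac12\qquad\text{and}\qquad\int_0^1\mathbb P(b_2\le t)\,dt=\tfrac12 .$$
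Their sum is less than $1$, so the formula would fail.

### 4.2 The Gradient Constant

Appendix H constructs, for each $d$, a network on $\mathbb R^2$ with independent parameters, $N=2d+5$ and $C_{\rm bias}=1$. It satisfies $\mathbb E\|\nabla z(x)\|^4\le4^4$ for every neuron and every $x\in\mathbb R^2$. Nevertheless, the expected density of $\mathcal B_{F,2}$ on a certain rectangle is at least $2^d/15$. A bound with unmuted moments would be $O(d^2)$, so symmetry cannot simply be deleted from the second part of Theorem 3.3.

### 4.3 The Distance Constant

For fixed $x$, the constant $1/4$ is optimal. Take $M=\mathbb R$, $x=0$ and one neuron, with bias uniform on $[-\frac12,\frac12]$ and weight concentrating at $1$. The mean distance tends to $1/4$.

TK's proof proposes a value of $C_{M,\kappa}$ as the supremum of a polynomial. With the exponents as printed, this value tends to $1$ as $n\to\infty$ when $M$ is the segment $[0,1]e_1$. No such value is possible. One layer with weights near $e_1$ and independent biases uniform on $[0,1]$ can cut the segment at $N$ nearly uniform points. The mean distance is then about $1/(2N)$, while $C_{\rm grad}C_{\rm bias}$ is close to $1$.

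## 5 Discussion and Conclusions

The volume formula rests on one local fact about generic networks and one change of variables. The geometry of the data enters it only through the tangent projections and the volume measure. The distance bound needs only first moments of gradients and bounded bias densities. All these results concern random parameters with a density. We do not address training, or the lower bound on the number of regions that TK leave open.

## A Assumptions

We use the first three of TK's five assumptions.

- **A1.** Each vector $b_S$ has a conditional Lebesgue density given the remaining parameters.
- **A2.** The weights have a joint Lebesgue density.
- **A3.** $M$ is smooth, in the sense of Section 2.1.

By A1 and A2 the full parameter vector has a density. Lebesgue null sets of parameters therefore have probability zero.

## B Additional Background on Manifolds

**Co-area formula** (Federer, 1969, Theorem 3.2.22; Krantz and Parks, 2008, Theorem 5.3.9). *Let $X\subseteq\mathbb R^n$ be an $m$-dimensional $C^1$ submanifold, let $H$ be a $C^1$ map from a neighbourhood of $X$ to $\mathbb R^k$ with $k\le m$, and let $g\ge0$ be Borel. Then*
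$$\int_{\mathbb R^k}\int_{X\cap H^{-1}(t)}g\,d\mathrm{vol}_{m-k}\,dt=\int_X g\,\sqrt{\det\mathrm{Gram}(P_x\nabla H_1,\dots,P_x\nabla H_k)}\,d\mathrm{vol}_m .$$

No condition on the rank of $H$ is required. The square root is the product of the $k$ singular values of the differential $T_xX\to\mathbb R^k$. It is thus the largest factor by which the differential expands $k$-dimensional volume, which is how TK define the Jacobian.

The random volumes below are measurable. Each is the measure of a section of a $\sigma$-compact set of pairs (parameters, input), namely a semialgebraic set restricted to inputs in $M$. For a compact set of pairs, this measure is an increasing limit of upper semicontinuous functions of the parameters.

## C Related Work

Applying the co-area formula to the biases is due to Hanin and Rolnick (2019), and its manifold version to TK. We keep that step. Evaluating the integrand on the level set is the usual form of a Kac–Rice formula (Azaïs and Wschebor, 2009). The closest recent work is by Özkan and Hirsch (2026). They treat codimension one for Gaussian networks on Euclidean domains by conditioning on the preceding layers. The dependence between several tight neurons does not arise in that case.

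Proposition E.2 takes the place of Propositions 9 and 10 of Hanin and Rolnick. Generic statements like Proposition E.1(i) go back to that paper and to Grigsby and Lindsey (2020). Masden (2022) shows that the codimension of a cell of the activation complex is its number of tight neurons, and Tseran and Montúfar (2021) prove a maxout analogue. The activation complex can be finer than the boundary visible in $F$, a distinction developed by Grillo and Montúfar (2026). The path polynomial in Proposition E.1(ii) is a standard device, used for example by Özkan and Hirsch.

The polytope (1) is well known; see Croce et al. (2019). The quantity $\min_z|h_z(x)|/\|\nabla z(x)\|$ behind Appendix G appears in both Hanin and Rolnick and TK, although they derive their distance bounds from volumes. The sign flips in Appendix F are adapted from Hanin and Nica (2018), and the sawtooth in Appendix H is Telgarsky's (2015). Our contributions are the orthant argument, the use of muting, the direct derivation of the distance bound, and the examples.

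## D Proof Sketch

The table compares the ingredients of the two sets of proofs.

| Result | Tiwari and Konidaris | This paper |
|---|---|---|
| Theorem 3.2 | Two imported structural propositions, transversality to $M$, co-area formula | One orthant argument for generic parameters, proved in full, and the co-area formula |
| Theorem 3.3 | Theorem 3.2, a proposition on projected Jacobians, moment bounds | Theorem 3.2, Hadamard's and Hölder's inequalities, and a sign flip for the second part |
| Theorem 3.4 | Theorem 3.3 for every $k$, tube volumes, curvature expansion, two further assumptions | A union bound |

## E Proof of Theorem 3.2

Let $c_z^A$ be the sum, over all paths in $A$ from $z$ to the output, of the product of the weights along the path.

**Proposition E.1.** *Almost surely, the following hold for all $A$, $S$ and $z$.*

*(i) If the functions $\ell^A_u$, $u\in S$, have a common zero, then their gradients are linearly independent.*

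*(ii) If there is a path in $A$ from $z$ to the output, then $c_z^A\ne0$.*

*Proof.* There are finitely many choices of $A$, $S$ and $z$, so we treat one.

(i) Fix the weights, which determine the gradients. Suppose $\sum_{u\in S}\lambda_u\nabla\ell_u^A=0$ with $\lambda\ne0$. A common zero forces $\sum_u\lambda_u\ell_u^A(0)=0$, a linear equation in the biases. If $v$ is a deepest neuron with $\lambda_v\ne0$, then $b_v$ has coefficient $-\lambda_v$ in this equation. So it holds only on a null set.

(ii) Distinct paths give distinct monomials, so $c_z^A$ is a nonzero polynomial in the weights. ∎

**Proposition E.2.** *Suppose (i) and (ii) hold. For every $k\ge1$, a point lies in $\mathcal B_{F,k}$ if and only if exactly $k$ neurons are tight there and all of them are good.*

*Proof.* Put $r(x)=|T(x)|$ if every hidden layer has an active neuron at $x$, and $r(x)=0$ otherwise. If every layer has an active neuron, all tight neurons are good. Conversely, suppose one tight neuron $z$ is good. Then its layer and all later layers have active neurons. So do all earlier layers, because $\nabla\ell_z^{A(x)}\ne0$ by (i). We must therefore prove that $\mathcal B_{F,k}=\{r=k\}$.

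Fix $x$ and write $A=A(x)$, $T=T(x)$ and $j=r(x)$. Choose a ball $U$ around $x$ on which $h_z$ and $\ell_z^A$ keep their strict signs for all $z\notin T$. If $j\ge1$, then by (i) the functions $\ell_z^A$, $z\in T$, are the first $j$ members of a system of affine coordinates $t_1,\dots,t_n$ with origin $x$. By (1), a point $y\in U$ has $A(y)=A$ exactly when it lies in the orthant $Q=\{t_1,\dots,t_j\ge0\}$. Elsewhere in $U$, some neuron of $T$ is inactive. Hence
$$r=\#\{i\le j:t_i=0\}\ \text{ on }U\cap Q,\qquad r<j\ \text{ on }U\setminus Q. \tag{3}$$

We first show that $R_1=\{r\ge1\}$.

- If $j=0$, then either $T$ is empty or some layer outputs zero throughout $U$. So $F$ is affine on $U$.
- If $j=1$ and $T=\{z\}$, then on $U$ the function $F$ is an affine function plus $c_z^A\sigma(t_1)$. So $x\in\mathcal B_F$ by (ii).
- If $j>1$, then by (3) $x$ is a limit of points with $r=1$. So it lies in the closed set $\mathcal B_F$.

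Now suppose that $R_k=\{r\ge k\}$, and let $x\in R_k$. If $j=k$, then (3) shows that $R_k$ coincides in $U$ with $\{t_1=\dots=t_k=0\}$. If $j>k$, then (3) shows that $R_k$ contains an initial segment of each of the $n$ positive coordinate axes, so near $x$ it lies in no proper affine subspace. Thus $\mathcal B_{F,k}=\{r=k\}$ and $R_{k+1}=\{r\ge k+1\}$, which completes the induction. ∎

*Proof of Theorem 3.2.* Let $\Omega_S=\{x:z^S(x)\ne b_z\text{ for all }z\notin S\}$. This set is open and does not depend on $b_S$, and $H_S$ is locally affine on it. By (2), $T(x)=S$ exactly when $x\in\Omega_S$ and $H_S(x)=b_S$. Proposition E.2 therefore gives, almost surely, the disjoint union
$$\mathcal B_{F,k}=\bigsqcup_{|S|=k}\Omega_S\cap G_S\cap H_S^{-1}(b_S).$$

Fix $S$ and condition on all parameters other than $b_S$. This fixes $\Omega_S$, $G_S$ and $H_S$. By the co-area formula, the conditional mean volume of the corresponding piece in $M$ is
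$$\int_{\mathbb R^k}\rho_S(t)\,\mathrm{vol}_{m-k}\big(M\cap\Omega_S\cap G_S\cap H_S^{-1}(t)\big)\,dt=\int_M\mathbf 1_{\Omega_S}(x)\,Y_S(x)\,d\mathrm{vol}_m(x).$$
Each fixed $x$ lies in $\Omega_S$ almost surely, by A1, since $z^S(x)$ does not depend on $b_z$. Taking expectations, applying Tonelli's theorem and summing over $S$ proves the formula. ∎

## F Proof of Theorem 3.3

Since $Y_S\le C_{\rm bias}^kJ_S$, Theorem 3.2 reduces the problem to bounding $\mathbb E J_S(x)$. Projection does not increase length, so Hadamard's and Hölder's inequalities give
$$\mathbb E J_S(x)\le\mathbb E\prod_{z\in S}\|\nabla z^S(x)\|\le(C^*_{\rm grad})^k .$$
This proves the first bound.

Now assume symmetry. For $z\in S$, negating $(w_z,b_z)$ negates the function $z^S-b_z$. It changes no other pre-activation of $F^S$, because $z$ is muted, and so it preserves $J_S(x)$. The entries of $H_S(x)-b_S$ are almost surely nonzero, so each of their $2^k$ sign patterns contributes equally to $\mathbb EJ_S(x)$. When all entries are negative, (2) shows that $F$ and $F^S$ have the same pre-activations near $x$. Therefore
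$$\mathbb EJ_S(x)=2^k\,\mathbb E\big[J_S(x)\mathbf 1_{\{H_S(x)<b_S\}}\big]\le2^k\,\mathbb E\prod_{z\in S}\|\nabla z(x)\|\le(2C_{\rm grad})^k .$$
This proves the second bound. ∎

## G Proof of Theorem 3.4

Fix $x\in M$ and $\epsilon>0$. Suppose that $|z(x)-b_z|>\epsilon\|\nabla z(x)\|$ for every neuron $z$. Then no $\ell_z^{A(x)}$ vanishes on the open ball of radius $\epsilon$ about $x$. By (1), $F$ is affine on that ball, so $\mathrm{distance}_M(x,\mathcal B_F\cap M)\ge\epsilon$.

Neither $z(x)$ nor $\nabla z(x)$ depends on $b_z$. Given the other parameters, the inequality for $z$ thus fails with probability at most $2\epsilon C_{\rm bias}\|\nabla z(x)\|$. With $a=2C_{\rm grad}C_{\rm bias}N$, a union bound gives
$$\mathbb P\big(\mathrm{distance}_M(x,\mathcal B_F\cap M)\ge\epsilon\big)\ge1-a\epsilon .$$
Integrating over $0<\epsilon<1/a$ bounds the mean distance below by $1/(2a)$. ∎

## H Construction for Section 4.2

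The network contains a sawtooth that is switched on only by a rare value of one bias. All random choices below are independent.

**The sawtooth.** Let $\Lambda(s)=2\sigma(s)-4\sigma(s-\frac12)$. Its $d$-fold iterate $\Lambda^d$ alternates between $0$ and $1$ at the points $s=i2^{-d}$, $0\le i\le2^d$. For $K>0$, the function $K(\Lambda^d(s)-\frac12)$ equals $h_{z_*}$ for a neuron $z_*$ that follows $d$ layers of width two. Each of these layers has biases $0$ and $K/2$, and $z_*$ has bias $K/2$. The first weights equal $K$, and all later incoming weight vectors equal $(2,-4)$. The output weight is $1$.

Add a variable uniform on $[0,1]$ to each of these biases. This changes $h_{z_*}$ by an amount bounded in terms of $d$ alone. Fix $K$ so large that the change is less than $K/4$.

**The switch.** On $\mathbb R^2$, take first-layer neurons $z_1,z_2,z_3$ with weights $(1,0)$, $(-1,1)$ and $(-1,-1)$. Let $b_2$ and $b_3$ be uniform on $[0,1]$, and let $b_1$ be uniform on $[-21,-20-\delta]\cup[0,\delta]$. The second layer is one neuron with weights $(-1,-1,-1)$ and bias uniform on $[-3,-2]$. Its output $s(x)$ feeds the sawtooth.

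Finally, perturb every weight by a variable uniform on $[-\eta,\eta]$. Then A1 and A2 hold, $N=2d+5$ and $C_{\rm bias}=1$. For $\eta\le1$, all gradient norms are at most some $\Gamma\ge2$ that depends only on $d$ and $K$. Set $\delta=\Gamma^{-4}$, and then take $\eta$ small enough for the estimates below.

**The moments are bounded.** Suppose $b_1\le-20$. Some convex combination of the first-layer weight vectors vanishes, with coefficients close to $(\frac12,\frac14,\frac14)$. The same combination of the $h_{z_i}$ is a constant greater than $9$. At every input some first-layer output therefore exceeds $9$. So $s\equiv0$, and all gradients in the sawtooth vanish.

The other case has probability $\delta$, so the sawtooth gradients have fourth moment at most $\delta\Gamma^4=1$. In the first two layers, gradient norms never exceed $4$. Hence $\mathbb E\|\nabla z(x)\|^4\le4^4$ for all $z$ and $x$.

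**The density is exponential.** Let $M=[-\delta,2\delta]\times[0,5]$, and suppose $b_1\in[0,\delta]$. The segment $\{h_{z_1}=0,\ 0\le x_2\le5\}$ lies in $M$. We have $s>1$ at its lower end and $s=0$ at its upper end. As a function of $s$, $h_{z_*}$ still alternates in sign at the points $i2^{-d}$. It therefore vanishes at $2^d$ or more points of the segment.

At each such point $z_1$ and $z_*$ are tight. Almost surely no third neuron is tight, by Proposition E.1(i) with $n=2$. Since $z_*$ is good, the proof of Proposition E.2 gives $r=2$, so the point lies in $\mathcal B_{F,2}$. Consequently
$$\frac{\mathbb E[\mathrm{vol}_0(\mathcal B_{F,2}\cap M)]}{\mathrm{vol}_2(M)}\ge\frac{\delta\,2^d}{15\,\delta}=\frac{2^d}{15}.$$
This is the bound claimed in Section 4.2. ∎
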